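\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\opt}{\theta_{\mathrm{OPT}}}

\title{How to Learn when Data Reacts Anonymously:\\ The Value of Cluster Labels in Performative Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people adapt their features to a deployed model, different groups adapt in different ways. Performative gradient descent (PerfGD) describes such a population by a mixture of Gaussians, and its mixture experiment tells the learner which cluster each point came from. Here we determine what these labels are worth. We consider a linear model with a strongly convex performative loss and $K$ clusters of utility-maximizing agents. With labels, the error falls geometrically in the number of deployments $T$, in every dimension. Without labels, the best possible error in high dimension is $\Theta(\min\{1,(\log K)/T\})$, even if each induced distribution is known to total variation error $K^{-1/3}$. With unrestricted mixing, the number of deployments must grow linearly with the dimension, even if each distribution is known exactly. The lower bounds hold for all randomized algorithms and for the ridge-regularized logistic loss. A denoised version of PerfGD attains the optimal rate.
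\end{abstract}

\section{Introduction}
A model that is used to make decisions about people changes their behavior. Spammers rewrite their messages to pass a filter, and loan applicants adjust their finances to a scoring rule. This is \emph{performative} distribution shift \cite{PZMH}. The modeler learns about it only by releasing models, so the number of deployments is often the main cost of training.

Izzo, Ying and Zou \cite{IYZ} introduced PerfGD to minimize the loss of a model on the distribution it induces. Their main population model is a Gaussian mixture whose means move with the model parameters. Their theory covers a single Gaussian in one dimension. In their mixture experiment, the algorithm is given the true cluster of every point.

A real spam filter is not told which kind of spammer wrote a message. It is tempting to regard this as a minor statistical issue. The loss depends only on the overall distribution, and unlabeled samples determine that distribution accurately. We show that the labels nevertheless change the rate of convergence of every algorithm.

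\subsection{Our contributions}
We study linear models in dimension $p$ facing agents who best respond with unknown costs. Each deployment reveals the induced distribution up to total variation error $\delta$. For $K$ unlabeled clusters, with $K$ large, $p\ge 2T+3$ and $K^{-1/3}\le\delta\le T^{-4}$, we prove that the minimax squared gradient norm after $T$ deployments is
\[
\Theta\Big(\min\Big\{1,\frac{\log K}{T}\Big\}\Big).
\]
With labels it is $O(e^{-cT}+T\sqrt\delta)$. For an unrestricted mixture, about $p/2$ deployments with exact feedback do not suffice even for constant accuracy. We also show that $\Omega(\log K)$ deployments remain necessary with any polynomial number of samples per deployment.

The lower bounds come from a population in which individuals circulate while the distribution stays fixed. The upper bound shows that the entropy of the missing label limits the number of directions in which such motion can hide.

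\subsection{Related work}
Performative prediction was introduced in \cite{PZMH}, and it includes strategic classification \cite{HMPW}. The rate proved in \cite{IYZ} for the squared gradient norm is $T^{-1/2}$. Its stateful extension \cite{IZY} allows several dimensions, with dimension-dependent constants. Recent methods that avoid a response model spend order $p$ deployments per step \cite{DXD}, or order $p\varepsilon^{-2}$ in total for an $\varepsilon$-stationary point \cite{CMJ}. Other approaches assume a location-scale response \cite{MPZ} or a Bregman cost shared by all agents \cite{BMM}. We allow a different nonlinear response in every cluster and obtain a guarantee that does not depend on $p$. In exchange, we assume best responses, a linear model and strong convexity.

The deployment and query lower bounds in \cite{FP,ACP} concern performative stability, whereas ours concern optimality. Lower bounds for zeroth-order optimization, such as \cite{DDL}, do not apply to our problem. A deployment reveals an entire distribution, and utility maximization restricts how that distribution can move.

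The closest precedent for our construction is in demand analysis, where repeated cross-sections are known not to identify individual responses \cite{HN,Kono}. In particular, Kono \cite{Kono} shows that they cannot be used to test the symmetry of the average Slutsky matrix. We use the same underlying fact, that motion which preserves a distribution is invisible. Our task is to hide a direction from an adaptive learner while every agent is rational and has bounded derivatives, and to do so with the optimal order of $\log K$.

Several of our tools are borrowed. Using the symmetry of a Jacobian to obtain a gradient from one perturbation is an idea from \cite{Domke}. The entropy bound comes from \cite{GSV}. Our finite approximations use soft covering \cite{Wyner} and moment comparison \cite{WY}.

Section~\ref{sec:setup} gives the model and a motivating example. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:hard} builds the hard population. Proofs are in the appendix.

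\section{Setup and notation}\label{sec:setup}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.
\begin{itemize}
\item $\Theta$ is the closed unit ball of $\R^p$.
\item A \emph{population} is a probability distribution over clusters $k$. Cluster $k$ has a mean $\mu_k(\theta)\in\R^p$, with Jacobian $J_k(\theta)$, and a visible label $y_k$ from a finite set.
\item $\D(\theta)$ is the law of $(y,z)=(y_k,\mu_k(\theta)+\zeta)$, where $\zeta\sim\N(0,I)$ is independent of $k$.
\item $K$ is an upper bound on the number of clusters that share a label. Thus $K=1$ means that cluster labels are supplied, and an unlabeled mixture has $K$ clusters with a common label. The value $K=\infty$ allows any mixing distribution.
\item The loss is $\ell(y,z;\theta)=h_y(\theta^\top z)+\frac\lambda2|\theta|^2$. The performative loss is $\L(\theta)=\E_{\D(\theta)}\ell(y,z;\theta)$, and $\opt$ is its minimizer on $\Theta$.
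\end{itemize}
The learner adaptively deploys at most $T$ points of $\Theta$ and then outputs $\hat\theta\in\Theta$. Deploying $\theta$ returns an arbitrary distribution $\hat\D(\theta)$ with
\[
\TV(\hat\D(\theta),\D(\theta))\le\delta .
\]
This is the mixture version of the bounded estimation error assumed in \cite{IYZ}. As in that paper, we count deployments and treat computation as free. Corollary~\ref{cor:samples} covers feedback by i.i.d.\ samples.

\subsection{Previous algorithms}
The performative gradient is
\begin{equation}\label{eq:grad}
\nabla\L(\theta)=\underbrace{\lambda\theta+\E[h_y'(\theta^\top z)\,z]}_{\nabla_1\L}+\underbrace{\E[h_y'(\theta^\top z)\,J_k(\theta)^\top\theta]}_{\nabla_2\L}.
\end{equation}
Repeated gradient descent \cite{PZMH} uses only $\nabla_1\L$. PerfGD also estimates $\nabla_2\L$, by fitting each $J_k$ to at least $p$ earlier deployments.

Best responses allow a shortcut. An agent who maximizes $\theta^\top z$ minus a cost chooses $z=\nabla\psi(\theta)$, where $\psi$ is the convex conjugate of the cost. Hence $J_k$ is symmetric, and
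\[
J_k^\top\theta=J_k\theta\approx\tau^{-1}\big(\mu_k((1+\tau)\theta)-\mu_k(\theta)\big).
\]
If each cluster can be followed from one deployment to the next, two deployments give the whole gradient.

\subsection{Why do the labels matter?}\label{sec:toy}
Let $\theta=(t,s)$, index the clusters by $(X,Y)\sim\N(0,I_2)$, and take
\[
\psi(t,s)=(2+s)(X\cos t+Y\sin t).
\]
The cluster means $\nabla\psi$ have law $\N(0,\mathrm{diag}((2+s)^2,1))$. Changing $t$ moves the clusters around ellipses and leaves the distribution unchanged. Changing $s$ changes the variance of the first feature, and so affects the loss. A learner with labels can infer the second effect from the first, by symmetry. A learner without labels has to vary $s$.

The second feature has the same Gaussian law for every $\theta$. If we surround it by many other Gaussian features, the learner cannot tell which direction is $s$. This example is not yet admissible, because its potentials are not convex, their derivatives are unbounded, and there are infinitely many clusters. Section~\ref{sec:hard} removes these defects.

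\section{General formulation of denoised PerfGD}\label{sec:alg}
\subsection{Algorithm description}
Set $\tau=\delta^{1/4}$, and let $[x]_b$ be $x$ clipped to $[-b,b]$. Define
\[
\hat\E_\theta f=\E_{\hat\D(\theta)}[f]_{\tau^{-2}},\qquad \hat\L(\theta)=\hat\E_\theta\, h_y(\theta^\top z)+\tfrac\lambda2|\theta|^2 .
\]

\begin{algorithm}[ht]
\caption{Gradient estimate at $\theta\in\frac12\Theta$ with $m$ probing directions}\label{alg}
\begin{algorithmic}[1]
\STATE Deploy $\theta$. Choose a mixture $\tilde\D$ with identity covariances, at most $K$ clusters per label, and $\TV(\tilde\D,\hat\D(\theta))\le\delta$. Write $\tilde\E$ for expectation under this mixture.
\STATE Set $r(y,z)=\tilde\E[\zeta\mid y,z]$, with $r=0$ on labels of weight zero, and $S=\tilde\E[(r-\zeta)(r-\zeta)^\top]$.
\STATE Let $U$ be the span of $\theta$ and the top $\min\{m,p\}$ eigenvectors of $S$.
\STATE For an orthonormal basis $(u_i)$ of $U$, deploy each $\theta+\tau u_i$. Set $g_U=\tau^{-1}\sum_i\big(\hat\L(\theta+\tau u_i)-\hat\L(\theta)\big)u_i$.
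\STATE Deploy $\theta'=(1+\tau)\theta$. For unit vectors $v\perp U$, set $f_v(y,z)=h_y'(\theta^\top z)\,[v^\top r(y,z)]_{1/\tau}$ and
\[
G(v)=\hat\E_\theta[h_y'(\theta^\top z)\,v^\top z]+\tau^{-1}\big(\hat\E_{\theta'}f_v-\hat\E_\theta f_v\big).
\]
\STATE Choose $g_\perp\in U^\perp$ minimizing $\sup_v|v^\top g_\perp-G(v)|$. Return $\hat\nabla\L(\theta)=g_U+g_\perp$.
\end{algorithmic}
\end{algorithm}

Let $B$ be the constant in the assumptions of Section~\ref{sec:theory}, and put $\beta=1-1/(2B^2)$. \emph{Denoised PerfGD} starts at $\theta_0=0$ and updates
\[
\theta_{j+1}=\mathrm{proj}_{\frac12\Theta}\big(\theta_j-B^{-1}\hat\nabla\L(\theta_j)\big),
\]
using Algorithm~\ref{alg} with $m_j=\lfloor\beta^{-2j}\log K\rfloor$. We charge $m_j+3$ deployments to step $j$. The method returns its current iterate when the next step would exceed the budget $T$.

\subsection{Derivation}
Suppose the cluster of each point were known. For $v\perp\theta$, the statistic $h_y'(\theta^\top z)\,v^\top(z-\mu_k(\theta))$ has mean zero at $\theta$ and mean about $\tau\,v^\top\nabla_2\L$ at $\theta'$. Without labels, we replace $z-\mu_k(\theta)$ by its posterior mean $r$.

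We will show that this adds a squared error of order $v^\top Sv$ to the gradient in direction $v$. The trace of $S$ is at most $2\log K$ in every dimension. Hence only a few directions have a large error, and the algorithm measures those by ordinary finite differences.

\section{Theoretical results}\label{sec:theory}
We make the following assumptions on $\Theta$, for a constant $B\ge1$.
\begin{enumerate}
\item Clusters best respond: $\mu_k=\nabla\psi_k$ for a convex $C^3$ function $\psi_k$.
\item The means have bounded first and second derivatives: $\|\nabla^2\psi_k\|,\|\nabla^3\psi_k\|\le B$.
\item For every unit vector $u$, $\E(u^\top\mu_k(\theta))^2\le B^2$.
\item The functions $h_y$ are $C^2$, with $|h_y(0)|,|h_y'|,|h_y''|\le1$.
\item $B^{-1}I\preceq\nabla^2\L\preceq BI$ and $|\opt|\le\frac12$.
\end{enumerate}
The learner knows $\ell$, $B$, $K$ and $\delta$. By Assumption 5, the quantities $|\nabla\L(\theta)|^2$, $|\theta-\opt|^2$ and $\L(\theta)-\L(\opt)$ agree up to constants, so each result applies to all three. Constants depend only on $B$ unless a subscript says otherwise. We start with the accuracy of the gradient estimate.

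\begin{lemma}\label{lem:grad}
Let $K<\infty$ and $0<\delta\le1/16$. Algorithm~\ref{alg} uses at most $m+3$ deployments, and
\[
|\hat\nabla\L(\theta)-\nabla\L(\theta)|^2=O\Big(\frac{\log K}{m+1}+(m+1)\sqrt\delta\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $K<\infty$ and $0<\delta\le1/16$. In every dimension, the output of denoised PerfGD satisfies
\[
|\nabla\L(\hat\theta)|^2=O\Big(\frac{\log K}{T}+e^{-cT}+T\sqrt\delta\Big).
\]
\end{theorem}

When cluster labels are supplied, the first term vanishes. Our main theorem shows that no algorithm can remove it otherwise.

\begin{theorem}\label{thm:lower}
There are absolute constants $B,\lambda$ with the following property. Take a single label, $h(u)=\log(1+e^u)$, and $p\ge2T+3$. For every randomized algorithm making $T$ deployments, there are a population satisfying Assumptions 1--5 and valid feedback such that, with probability at least $1/2$, the output and all deployed points satisfy $|\nabla\L|^2\ge\varepsilon$. Here $\varepsilon$ is as follows.
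\begin{enumerate}
\item[(a)] If $K=\infty$ and $\delta=0$, then $\varepsilon$ is a positive absolute constant.
\item[(b)] If $\delta=K^{-a}$ with $0<a<\frac12$, $K\ge K_0(a)$ and $T\le K^{a/4}$, then $\varepsilon=c_a\min\{1,(\log K)/T\}$.
\item[(c)] If $\delta=K^{-a}$ with $a\ge\frac12$, $K\ge K_0(a)$ and $T\le K^{1/64}$, then $\varepsilon=c_a\min\{1,(\log K)/T\}^{16a}$.
\end{enumerate}
\end{theorem}

Part (a) says that, for general unlabeled mixtures, an initial phase of order $p$ deployments like that of PerfGD is necessary even when all agents are rational. Part (b) matches Theorem~\ref{thm:upper}. In the two corollaries, $B$ is the constant from Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:minimax}
Let $T\ge2$, $p\ge2T+3$, $K\ge K_0(1/3)$ and $K^{-1/3}\le\delta\le T^{-4}$. The minimax value of $\E|\nabla\L(\hat\theta)|^2$ is $\Theta(\min\{1,(\log K)/T\})$.
\end{corollary}

Part (c) rules out geometric convergence at every polynomial precision. It also gives a sharp separation when both learners receive the same large number of samples.

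\begin{corollary}\label{cor:samples}
Fix an integer $M\ge3$ and a sufficiently small $\varepsilon>0$, depending on $M$. Consider mixtures of $K$ clusters with $3\log K\le p\le K$, where each deployment returns $K^M$ i.i.d.\ samples. As $K\to\infty$, the number of deployments needed to reach $|\nabla\L(\hat\theta)|^2\le\varepsilon$ with probability $2/3$ is $O_\varepsilon(1)$ with cluster labels and $\Theta_\varepsilon(\log K)$ without them.
\end{corollary}

\section{Constructing the hard population}\label{sec:hard}
\subsection{An invisible rotation with bounded derivatives}
In Section~\ref{sec:toy}, the clusters in the Gaussian tails move arbitrarily fast. Truncating the tails would make the hidden direction visible. We therefore let only a compactly supported core rotate, and we add a reservoir of clusters that restores the Gaussian law exactly.

\begin{lemma}\label{lem:planar}
There is a random smooth function $g_\omega(t,s)$ on $\R\times[-1,1]$ with these properties.
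\begin{enumerate}
\item[(i)] For each $j\ge2$, its derivatives of order $j$ are bounded by a deterministic constant.
\item[(ii)] For every $(t,s)$, the variable $\partial_sg_\omega$ is standard normal and independent of $\partial_tg_\omega$.
\item[(iii)] $\partial_tg_\omega$ has the law of a variable $R_s$ which equals $(2+s)Y$ with probability $\pi_0$ and is otherwise uniform on $[-3,3]$. Here $\pi_0>0$ is a constant, and $Y$ is a fixed symmetric variable in $[-1,1]$ with $\E Y^2>0$.
\end{enumerate}
\end{lemma}

\subsection{Hiding a direction}
Let $d=2T+2$ and write $\theta=(t,x,x')\in\R\times\R^d\times\R^{p-d-1}$. Fix $v\in\R^d$ with $|v|=w\in(0,\frac12]$. Index the clusters by $(\omega,\xi)$, where $\xi\in v^\perp\subset\R^d$ is independent of $\omega$, and set
\begin{equation}\label{eq:psi}
\psi_{\omega,\xi}(\theta)=\tfrac A2|\theta|^2-t+g_\omega(t,v^\top x)+\xi^\top x,\qquad A=1+\sup\|\nabla^2g_\omega\| .
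\end{equation}
Each of these potentials is strongly convex. The \emph{ideal population} takes $\omega$ from Lemma~\ref{lem:planar} and $\xi\sim\N(0,w^2I)$ on $v^\perp$.

\begin{lemma}\label{lem:hide}
There are absolute constants $B,\lambda,c>0$ such that the following hold for $h(u)=\log(1+e^u)$.
\begin{enumerate}
\item[(i)] Assumptions 1--5 hold for every population of the form \eqref{eq:psi} with
\begin{equation}\label{eq:mom}
\E|\nabla g_\omega(0,0)|^2\le10,\qquad\|\E\,\xi\xi^\top\|\le1 .
\end{equation}
This includes the ideal population.
\item[(ii)] For fixed $w$, the ideal distribution $\D(\theta)$ depends on $v$ only through $v^\top x$.
\item[(iii)] The ideal loss satisfies $|\nabla\L(\theta)|\ge c\,\mathrm{dist}(v,\R x)$ for all $\theta\in\Theta$.
\end{enumerate}
\end{lemma}

Thus each deployment gives one linear measurement of $v$. After $T$ deployments, the squared gradient is still of order at least $w^2$.

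\subsection{Using only $K$ clusters}
A noisy observation of $\xi$ carries about $w^2d$ nats of information. This suggests that $e^{O(w^2d)}$ clusters can imitate the ideal population, which allows $w^2\asymp(\log K)/T$.

\begin{lemma}\label{lem:finite}
Fix $a>0$ and let $K\ge K_0(a)$. There is $w=w(a,K,d)\le\frac12$ with
\[
w^2\ge c_a\min\{1,(\log K)/d\}\ \text{ if }a<\tfrac12,\qquad w^2\ge c_a\min\{1,(\log K)/d\}^{16a}\ \text{ if }a\ge\tfrac12,
\]
such that the following holds whenever $|v|=w$. Some population of the form \eqref{eq:psi} has at most $K$ clusters, satisfies \eqref{eq:mom}, and induces a distribution within total variation $K^{-a}$ of the ideal one at every $\theta\in\Theta$.
\end{lemma}

\section{Conclusion}
For best-responding Gaussian mixtures, withholding the cluster labels turns geometric convergence into the rate $(\log K)/T$, and this rate is optimal in high dimension. Recording which group an individual belongs to can therefore save deployments that polynomially many anonymous samples cannot.

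Three questions remain. We do not know the best exponent in Theorem~\ref{thm:lower}(c). Our lower bounds cover only $T\le(p-3)/2$. Finally, Algorithm~\ref{alg} fits a general Gaussian mixture, and we do not claim that it runs in polynomial time.

\appendix
\medskip\noindent
In the appendix, $\varphi$ is the standard Gaussian density in the relevant dimension. Since $|f-[f]_{\tau^{-2}}|\le\tau^2f^2$, any two laws with $\TV(P,P')\le\delta=\tau^4$ satisfy
\begin{equation}\label{eq:clip}
\big|\E_{P'}[f]_{\tau^{-2}}-\E_Pf\big|\le\tau^2(2+\E_Pf^2).
\end{equation}

\section{Bounding the error of the denoiser}
The denoiser $r$ is computed from a fitted mixture, whose clusters may be far from the true ones. We first show that it still works for the true population. For a unit vector $v\perp U$, write $r_v=[v^\top r]_{1/\tau}$ and $\zeta_v=v^\top\zeta$.

\begin{lemma}\label{lem:denoise}
Under the true population at $\theta$, we have $\rho^2:=\E(r_v-\zeta_v)^2=O\big(\frac{\log K}{m+1}+\tau^2\big)$.
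\end{lemma}
\begin{proof}
We use the I-MMSE identity \cite{GSV}: for a square-integrable vector $Z$ independent of $\zeta$,
\[
I(Z;Z+\zeta)=\tfrac12\int_0^1\E\big|Z-\E[Z\mid\sqrt\sigma Z+\zeta]\big|^2\,d\sigma ,
\]
and the integrand is nonincreasing in $\sigma$. Apply it to the cluster mean of $\tilde\D$, conditionally on the label. The left side is at most $\log K$, and $r-\zeta$ equals the cluster mean minus its posterior mean. Hence $\operatorname{tr}S\le2\log K$, and $v^\top Sv\le2\log K/(m+1)$.

Let $\tilde\rho^2=\tilde\E(r_v-\zeta_v)^2$. Clipping is $1$-Lipschitz and $\E(\zeta_v-[\zeta_v]_{1/\tau})^2\le3\tau^2$, so
\[
\tilde\rho\le\sqrt{2\log K/(m+1)}+\sqrt3\,\tau .
\]

To compare $\rho$ with $\tilde\rho$, we use a finite-difference form of Stein's risk estimate:
\[
F(y,z)=r_v(y,z)^2-\tau^{-1}\big(r_v(y,z+\tau v)-r_v(y,z-\tau v)\big)+1 .
\]
Put $H=\tau^{-1}e^{-\tau^2/2}\sinh(\tau\zeta_v)$. A Gaussian change of measure gives $\E F=\E r_v^2-2\E[r_vH]+1$. Also $\E[H\zeta_v]=1$ and $\E H^2=\tau^{-2}\sinh\tau^2$, so $\E(H-\zeta_v)^2\le\tau^4$. By Cauchy--Schwarz,
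\[
|\E F-\rho^2|\le2\tau^2(1+\rho),\qquad\text{and likewise}\qquad|\tilde\E F-\tilde\rho^2|\le2\tau^2(1+\tilde\rho).
\]
The function $F$ depends only on $(y,z)$, and $|F|\le4\tau^{-2}$. Since $\TV(\D(\theta),\tilde\D)\le2\tau^4$, we get $|\E F-\tilde\E F|\le16\tau^2$. Thus $\rho^2\le\tilde\rho^2+2\tau^2(10+\rho+\tilde\rho)$, which gives $\rho=O(\tilde\rho+\tau)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:grad}}
The fit in line 1 exists because $\D(\theta)$ is a candidate. All deployments lie in $\Theta$ because $\tau\le\frac12$, and there are at most $m+3$ of them.

\emph{Directions in $U$.} Assumptions 3 and 4 bound the second moment of $h_y(\theta^\top z)$. By \eqref{eq:clip}, $|\hat\L-\L|=O(\tau^2)$ at each deployed point. By smoothness, each finite difference has error $O(\tau)$. Hence $g_U$ is within squared distance $O((m+1)\tau^2)$ of the projection of $\nabla\L$ onto $U$.

\emph{Directions orthogonal to $U$.} Fix a unit vector $v\perp U$, so that $v\perp\theta$. By \eqref{eq:clip}, the first term of $G(v)$ is $v^\top\nabla_1\L+O(\tau^2)$. Since $|f_v|\le1/\tau$, the second term is within $4\tau^2$ of
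\begin{equation}\label{eq:diff}
\tau^{-1}\big(\E_{\D(\theta')}f_v-\E_{\D(\theta)}f_v\big).
\end{equation}
Write $\mu_k=\mu_k(\theta)$ and $\Delta_k=\mu_k(\theta')-\mu_k$. Then $|\Delta_k|\le B\tau$ and $\Delta_k=\tau J_k\theta+O(\tau^2)$. On cluster $k$, split
\[
r_v(y_k,z)=v^\top(z-\mu_k)+e_k(z).
\]
At $\theta$ we have $\E e_k(z)^2=\rho^2$.

The variables $\theta^\top\zeta$ and $\zeta_v$ are independent. So the first summand contributes to \eqref{eq:diff} the amount
\[
\tau^{-1}\E\big[h_{y_k}'(\theta^\top(\mu_k+\Delta_k+\zeta))\,v^\top\Delta_k\big]=\E\big[h_{y_k}'(\theta^\top(\mu_k+\zeta))\,v^\top J_k\theta\big]+O(\tau).
\]
By \eqref{eq:grad} and the symmetry of $J_k$, this is $v^\top\nabla_2\L+O(\tau)$.

By a change of measure and Cauchy--Schwarz, the second summand contributes at most
\[
\tau^{-1}\E\Big[|e_k(\mu_k+\zeta)|\,\big|e^{\Delta_k^\top\zeta-|\Delta_k|^2/2}-1\big|\Big]\le\tau^{-1}\rho\,\big(e^{B^2\tau^2}-1\big)^{1/2}=O(\rho)
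\]
in absolute value. Lemma~\ref{lem:denoise} now gives $|G(v)-v^\top\nabla\L|\le\eta$ for all such $v$, where $\eta=O(\sqrt{\log K/(m+1)}+\tau)$.

The projection of $\nabla\L$ onto $U^\perp$ is a candidate in line 6 with value at most $\eta$. Therefore $g_\perp$ is within $2\eta$ of it. Adding the errors on $U$ and $U^\perp$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:upper}}
By Assumption 5, an exact gradient step contracts the distance to $\opt$ by the factor $1-B^{-2}<\beta$, and projection does not increase that distance. In each completed step, $\log K/(m_j+1)\le\beta^{2j}$ and $m_j+1\le T$. Lemma~\ref{lem:grad} gives
\[
|\theta_{j+1}-\opt|\le(1-B^{-2})|\theta_j-\opt|+O\big(\beta^j+T^{1/2}\delta^{1/4}\big).
\]
If $N$ steps are completed, summing this recursion yields $|\nabla\L(\theta_N)|^2=O(\beta^{2N}+T\sqrt\delta)$.

The next step exceeds the budget, so $T<3(N+1)+O(\beta^{-2N}\log K)$. Hence either $N+1>T/6$ or $\beta^{2N}=O((\log K)/T)$. Both cases give the stated bound. \qed

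\section{Proof of Lemma~\ref{lem:planar}}
We write $(b,u)$ for the value of $(\partial_tg,\partial_sg)$.

\emph{The core.} Let $f$ be a smooth rotation-invariant density on $\R^2$, supported in the unit disc. Draw $(X,Y)\sim f$ and set
\[
g(t,s)=(2+s)(X\cos t+Y\sin t).
\]
All derivatives of $g$ are bounded. By rotation invariance, for every $t$ the pair $(b,u)$ has density
\[
f_s(b,u)=\frac{1}{2+s}\,f\Big(u,\frac b{2+s}\Big),
\]
which is supported in $[-3,3]\times[-1,1]$. Its marginal $\bar f_s(b)=\int f_s(b,u)\,du$ is the density of $(2+s)Y$.

\emph{The reservoir.} Put $\kappa=\varphi(1)/(2\sup f)$ and
\[
\nu_{s,b}(u)=(1+\kappa\bar f_s(b))\,\varphi(u)-\kappa f_s(b,u).
\]
This function integrates to $1$ and is at least $\varphi(u)/2$. Let $F_{s,b}$ be its distribution function. Draw $b$ uniformly from $[-3,3]$ and, independently, $\eta$ uniformly from $(0,1)$. Set
\[
Q(s)=F_{s,b}^{-1}(\eta),\qquad g(t,s)=bt+\int_0^sQ(\sigma)\,d\sigma .
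\]
Now $(\partial_tg,\partial_sg)$ has density $\nu_{s,b}(u)/6$ on $|b|\le3$.

\emph{The joint law.} Choose the core with probability $\pi_0=\kappa/(6+\kappa)$ and the reservoir otherwise. Since $(1-\pi_0)\kappa/6=\pi_0$, the terms containing $f_s(b,u)$ cancel. The density of the mixture is
\[
\Big(\frac{1-\pi_0}{6}\mathbf 1_{|b|\le3}+\pi_0\bar f_s(b)\Big)\varphi(u).
\]
This proves (ii) and (iii).

\emph{Derivatives in the reservoir.} Implicit differentiation gives $Q'(s)=V(s,b,Q(s))$, where $V(s,b,u)=-\partial_sF_{s,b}(u)/\nu_{s,b}(u)$. The function $V$ is smooth, so each of its derivatives is bounded on $|s|\le1$, $|b|\le3$, $|u|\le1$. For $|u|\ge1$, the density $\nu_{s,b}$ is a multiple of $\varphi$, and
\[
V(s,b,u)=\operatorname{sign}(u)\,\frac{\kappa\,\partial_s\bar f_s(b)}{1+\kappa\bar f_s(b)}\int_0^\infty e^{-|u|\sigma-\sigma^2/2}\,d\sigma .
\]
This expression and each of its derivatives are bounded as well. Differentiating $Q'=V$ repeatedly bounds $Q^{(j)}$ for every $j\ge1$, uniformly in $b$ and $\eta$. This proves (i). \qed

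\section{Proof of Lemma~\ref{lem:hide}}
The cluster means are
\begin{equation}\label{eq:mu}
\mu_{\omega,\xi}(\theta)=A\theta+\big(\partial_tg_\omega-1,\ \ v\,\partial_sg_\omega+\xi,\ \ 0\big),
\end{equation}
with the derivatives evaluated at $(t,s)$, where $s=v^\top x$.

(i) Assumptions 1 and 2 follow from Lemma~\ref{lem:planar}(i) and the choice of $A$. Assumption 3 follows from \eqref{eq:mom} and the Lipschitz continuity of $\nabla g_\omega$. Assumption 4 holds for the logistic loss. The Hessian of $\theta\mapsto\E_{\D(\theta)}h(\theta^\top z)$ is
\[
\E\big[h''(\theta^\top z)(z+J_k\theta)(z+J_k\theta)^\top+h'(\theta^\top z)(2J_k+\nabla^3\psi_k[\theta])\big].
\]
By Assumptions 2--4, its norm and $|\nabla\L(0)|$ are at most an absolute constant $C_1\ge1$. Take $\lambda=3C_1$. Then $2C_1I\preceq\nabla^2\L\preceq4C_1I$ and $|\opt|\le|\nabla\L(0)|/(2C_1)\le\frac12$. All five assumptions therefore hold with an absolute constant $B$. The ideal population satisfies \eqref{eq:mom} because $|\partial_tg_\omega|\le3$ and $\E(\partial_sg_\omega)^2=1$.

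(ii) By Lemma~\ref{lem:planar}(ii), the vector $v\,\partial_sg_\omega+\xi$ has law $\N(0,w^2I_d)$ and is independent of $\partial_tg_\omega$. Hence $z$ has the law of
\[
A\theta+(R_s-1)e_1+\Gamma\zeta,\qquad\Gamma=\mathrm{diag}\big(1,\sqrt{1+w^2}\,I_d,I\big),
\]
where $e_1$ is the first basis vector and $R_s$ is independent of $\zeta$. This law involves $v$ only through $s$.

(iii) Put $W=A|\theta|^2-t+\theta^\top\Gamma\zeta$ and $\Phi(\theta,s)=\E h(W+tR_s)$. Then $\L(\theta)=\frac\lambda2|\theta|^2+\Phi(\theta,v^\top x)$.

At $t=0$, the variable $W$ is independent of the centered variables $R_s$ and $\zeta_1$. It is also Gaussian with nonnegative mean. Since $h'$ is increasing and $h'(u)+h'(-u)=1$,
\[
\partial_t\L(0,x,x')=\E\big[h'(W)(-1+\zeta_1+R_s)\big]=-\E h'(W)\le-\tfrac12 .
\]
By smoothness, $|\nabla\L|\ge\frac14$ whenever $|t|\le1/(4B)$. This proves the claim for such $t$.

Now let $|t|>1/(4B)$. For fixed $s$, the function $\Phi$ is invariant under orthogonal maps of $x$, so its $x$-gradient lies in $\R x$. Projecting $\nabla_x\L$ onto $x^\perp$ gives
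\[
|\nabla\L(\theta)|\ge|\partial_s\Phi|\ \mathrm{dist}(v,\R x).
\]
By the symmetry of $Y$,
\[
\partial_s\Phi=\frac{\pi_0}{2}\,\E\Big[tY\big(h'(W+(2+s)tY)-h'(W-(2+s)tY)\big)\Big]\ge\pi_0\,t^2\,\E[Y^2]\ \E\Big[\min_{|u-W|\le3}h''(u)\Big].
\]
We have $|\E W|\le A+1$ and $\operatorname{Var}W\le5/4$, so $|W|\le A+3$ with probability at least $1/2$. As $h''$ is positive and continuous, the right side is at least a positive absolute constant. \qed

\section{Proof of Lemma~\ref{lem:finite}}
We use two facts. The first is the Richter--Tchakaloff theorem (see \cite{BT}). Given a probability measure and $N$ integrable functions, some probability measure on at most $N+1$ points has the same $N$ integrals. The points can be chosen in any given set of full measure.

The second is a moment comparison. Let $P,P'$ be probability measures on the centered ball of radius $\rho$, with the same moments of degree less than $q$, where $q\ge2e\rho^2$. By Cauchy--Schwarz,
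\begin{equation}\label{eq:match}
\begin{aligned}
4\,\TV(P*\varphi,P'*\varphi)^2&\le\int\frac{((P-P')*\varphi)^2}{\varphi}=\iint e^{z^\top z'}\,d(P-P')(z)\,d(P-P')(z')\\
&\le4\sum_{j\ge q}\frac{\rho^{2j}}{j!}\le8\Big(\frac{e\rho^2}{q}\Big)^q .
\end{aligned}
\end{equation}

Set $\alpha=(1-2a)/4$ if $a<\frac12$, and $\alpha=\frac12$ otherwise. We replace $\omega$ by at most $K^\alpha$ atoms and $\xi$ by at most $K^{1-\alpha}$ atoms. Asymptotic notation below refers to $K\to\infty$ with $a$ fixed, and is uniform in $d$.

\emph{Step 1: discretizing $\omega$.} Let $n=\lfloor K^{\alpha/3}\rfloor$ and fix an integer $j\ge2$ with $j>3a/\alpha$. Condition $\omega$ on $|\partial_sg_\omega(0,0)|\le\log n$. This changes its law by $o(n^{-j})$ in total variation and preserves the first bound in \eqref{eq:mom}. For large $K$, it also ensures $|\nabla g_\omega|\le\rho:=2\log n$ on $[-1,1]^2$.

Divide $[-1,1]^2$ into $n^2$ equal squares, and place an equispaced $j\times j$ grid in each. Let $q=\lceil2e\rho^2\rceil$. Choose an atomic law for $\omega$ that preserves $\E|\nabla g_\omega(0,0)|^2$ and, at every grid point, all moments of $\nabla g_\omega$ of degree less than $q$. It needs at most $j^2n^2q^2+2\le K^\alpha$ atoms.

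For a Borel set $E\subseteq\R^2$, let $\Delta_E(t,s)$ be the difference between the probabilities of $\{\nabla g_\omega(t,s)+\zeta\in E\}$ under the original and atomic laws. By \eqref{eq:match}, $\Delta_E=o(n^{-j})$ at the grid points. The derivatives of $\Delta_E$ of order $j$ are bounded uniformly in $E$ and $K$, by Lemma~\ref{lem:planar}(i) and the integrability of the derivatives of $\varphi$.

On each square, tensor Lagrange interpolation reproduces polynomials of degree less than $j$, and its norm depends only on $j$. Comparing $\Delta_E$ with its Taylor polynomial gives
\[
\sup_{E,t,s}|\Delta_E(t,s)|=O(n^{-j})=o(K^{-a}).
\]

\emph{Step 2: discretizing $\xi$ when $a<\frac12$.} Take $w^2=\min\{\frac14,\alpha\log K/(2d)\}$ and $N=\lfloor K^{1-\alpha}\rfloor$. Let $P$ be the ideal law of $\xi$ on $v^\perp$, and let $P_N$ be the empirical law of $N$ independent draws from $P$. Then
\[
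4\,\E\,\TV(P_N*\varphi,P*\varphi)^2\le\frac1N\,\E\int\frac{\varphi(z-\xi)^2}{\varphi(z)}\,dz=\frac{\E e^{|\xi|^2}}N\le\frac{(1-2w^2)^{-d/2}}{N}\le\frac{e^{2w^2d}}N .
\]
The last expression is at most $K^\alpha/N=O(K^{-2a-2\alpha})$. Moreover, the empirical second moment matrix has expected squared Frobenius error at most $\E|\xi|^4/N\le3(w^2d)^2/N=o(1)$. By Markov's inequality, some realization has total variation error $o(K^{-a})$ and satisfies the second bound in \eqref{eq:mom}.

\emph{Step 3: discretizing $\xi$ when $a\ge\frac12$.} Put $L=\log K$, $u=\max\{1,d/L\}$ and
\[
w^2=(256ea)^{-1}47^{-6a}u^{-16a},\qquad\rho^2=w^2(4d+8aL)\le16aw^2uL .
\]
A Chernoff bound gives $\Pr(|\xi|>\rho)\le2^{d/2}e^{-d-2aL}\le K^{-2a}$. Condition on $|\xi|\le\rho$. Let $q\ge1$ be the largest integer with $\binom{d+q-1}{d}\le\sqrt K$. We can match all moments of degree less than $q$ with at most $\sqrt K$ atoms.

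By the maximality of $q$,
\[
\sqrt K<\binom{d+q}{q}\le\big(e(1+d/q)\big)^q .
\]
Since $\log(1+x)\le\sqrt x$, this gives $L/2<q+\sqrt{qd}$, and hence $q\ge L/(16u)$. It follows that $d/q\le16u^2$, so $(47u^2)^q>\sqrt K$. It also follows that
\[
e\rho^2/q\le256\,ea\,w^2u^2\le(47u^2)^{-6a}\le\tfrac12 .
\]
By \eqref{eq:match}, the smoothed atomic law is within $K^{-2a}+\sqrt2K^{-3a/2}=o(K^{-a})$ of the smoothed ideal law.

If $q\ge3$, the second moments are those of the conditioned Gaussian, so $\|\E\,\xi\xi^\top\|\le w^2$. If $q\le2$, then $|\xi|^2\le\rho^2\le1$. In both cases the second bound in \eqref{eq:mom} holds.

\emph{Step 4: combining the two laws.} The product of the atomic laws has at most $K$ atoms. By \eqref{eq:mu}, after a deterministic shift, $z$ splits into three independent blocks:
\[
(\partial_tg_\omega,\ w\,\partial_sg_\omega)+\N(0,I_2),\qquad\xi+\N(0,I)\ \text{ on }v^\perp,\qquad\N(0,I_{p-d-1}).
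\]
The first block is obtained from $\nabla g_\omega+\N(0,I_2)$ by multiplying the second coordinate by $w$ and adding independent $\N(0,1-w^2)$ noise to it. This operation cannot increase total variation. The errors of the blocks add, so the total is $o(K^{-a})$, uniformly in $\theta$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and the corollaries}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $w=\frac12$ in (a), and take $w$ from Lemma~\ref{lem:finite} in (b) and (c). Draw $v$ uniformly from the sphere of radius $w$ in $\R^d$. Answer every deployment with the ideal distribution.

Fix the algorithm's random seed. Let $x_1,\dots,x_{T+1}$ be the $x$-components of the deployed points and the output. By Lemma~\ref{lem:hide}(ii), $x_i$ is a function of $v^\top x_1,\dots,v^\top x_{i-1}$. Apply Gram--Schmidt, adding a new orthogonal direction by a fixed rule whenever $x_i$ supplies none. This gives orthonormal vectors $u_1,\dots,u_{T+1}$ whose span contains every $x_i$, and each $u_i$ is a function of $v^\top u_1,\dots,v^\top u_{i-1}$.

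By induction, given these earlier values, the component of $v$ orthogonal to $u_1,\dots,u_{i-1}$ is uniform on a sphere in that orthogonal complement. Thus $(v^\top u_i)_{i\le T+1}$ has the same law as the first $T+1=d/2$ coordinates of $v$. By symmetry, its squared norm is at most $w^2/2$ with probability $1/2$.

Averaging over the seed, we find a fixed $v$ for which the event
\[
\mathcal E=\big\{\mathrm{dist}(v,\R x_i)\ge w/\sqrt2\ \text{ for all }i\le T+1\big\}
\]
has probability at least $1/2$. On $\mathcal E$, Lemma~\ref{lem:hide}(iii) gives $|\nabla\L|\ge cw/\sqrt2$ at all $T+1$ points. This proves (a).

For (b) and (c), let the true population be the finite one from Lemma~\ref{lem:finite} for this $v$. It satisfies Assumptions 1--5, and the ideal distributions are valid feedback for it. Denote its loss by $\L'$ and its minimizer by $\opt'$.

Clipping as in \eqref{eq:clip} gives $\sup_\Theta|\L'-\L|=O(\sqrt\delta)$. Strong convexity then gives $|\opt'-\opt|=O(\delta^{1/4})$. Therefore
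\[
|\nabla\L'(\theta)|\ge B^{-1}|\theta-\opt'|\ge B^{-2}|\nabla\L(\theta)|-O(\delta^{1/4}).
\]
In both cases the restriction on $T$ implies $w^2=\Omega_a(K^{-a/4})$, whereas $\sqrt\delta=K^{-a/2}$. For large $K$, we conclude that $|\nabla\L'|^2=\Omega(w^2)$ at all $T+1$ points on $\mathcal E$. The bounds on $w^2$ in Lemma~\ref{lem:finite} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
In Theorem~\ref{thm:upper}, both $e^{-cT}$ and $T\sqrt\delta$ are $O(1/T)$. The gradient is also bounded on $\Theta$, which gives the upper bound. For the lower bound, the hypotheses imply $T\le K^{1/12}$. Apply Theorem~\ref{thm:lower}(b) with $a=\frac13$, and note that its feedback remains valid for larger $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Let $n=K^M$ and $\delta=K^{-1/3}$. A mixture of $K$ axis-aligned Gaussians in $\R^p$ can be learned to total variation $\delta$ from $\tilde O(Kp/\delta^2)$ samples \cite{ABH}. The hidden factor is polylogarithmic in $K$, $p$, $1/\delta$ and the inverse failure probability. Since $Kp/\delta^2\le K^{8/3}$, the samples give valid feedback for $O_\varepsilon(\log K)$ deployments with probability $1-o(1)$.

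With labels, empirical weights and means give expected total variation error $O(\sqrt{Kp/n})=o(\delta)$. The feedback is then valid for $O_\varepsilon(1)$ deployments with probability $1-o(1)$. Both upper bounds follow from Theorem~\ref{thm:upper}.

For the lower bound, take $T=\lfloor\log K\rfloor$ and $a=M+1$. Sampling from the ideal distribution can be regarded as part of the algorithm's randomization. The proof of Theorem~\ref{thm:lower}(c) therefore gives a vector $v$ with $\Pr(\mathcal E)\ge\frac12$ under ideal samples. Sampling from the finite population instead changes the law of the transcript by at most $TnK^{-a}=o(1)$. So, with probability $\frac12-o(1)>\frac13$, the squared gradient at the output exceeds a positive constant that depends only on $M$.
\end{proof}

\end{document}
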